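# Matrix Factorization from Small Initialization: Fast Global Convergence for Every Smooth Convex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent on a product of two matrices is a basic model of feature learning. When the initialization scale $\alpha$ is small, the iterates pass close to saddle points and the loss stalls on plateaus. Training times logarithmic in $1/\alpha$ have been proved for structured losses, such as those with commuting or nearly isometric measurements. For general losses, the known bounds grow like $\alpha^{-2}$. We show that no structure is needed when the factors are wide enough. For every smooth convex loss $f$ that is bounded below, plain gradient descent on $f(UV^\top)$ reaches a near-optimal value in a number of steps polylogarithmic in $1/\alpha$. For every least-squares loss, the dependence on the accuracy $\varepsilon$ is $\tilde O(\varepsilon^{-1/2})$, and this exponent is optimal. For gradient flow, our bounds are dimension-free and hold at every initialization from which all convex losses can be minimized. For coercive analytic losses, the training time is $\Theta(\ln(1/\alpha))$, with a step size independent of $\alpha$.

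## 1 Introduction

Many learning models contain a product $UV^\top$ of two trainable matrices. Examples include recommender systems, word embeddings and two-layer linear networks. Even when the loss is convex in the product, it is nonconvex in the factors, so it is important to know when gradient descent minimizes it and how long this takes.

The answer depends on the scale $\alpha$ of the initial factors. Small initialization produces a bias toward low-rank solutions (Gunasekar et al., 2017; Li et al., 2021). In related diagonal models, $\alpha$ must be exponentially small to approximate the limiting bias (Woodworth et al., 2020). Training in this regime moves from saddle to saddle (Jacot et al., 2021). On general nonconvex functions, a chain of saddles can delay randomly initialized gradient descent for an exponentially long time (Du et al., 2017).

Ye and Du (2021) proved that the training time is logarithmic in $1/\alpha$ for the loss $\|UV^\top-\Sigma\|_F^2$. They asked for extensions to matrix sensing, matrix completion and linear networks, and for a relaxation of their step size, which is proportional to $\alpha^2$. Later logarithmic bounds use structure in the loss to follow the trajectory from one saddle to the next. Analyses of general losses instead use a conserved imbalance between the factors, and give times of order $\alpha^{-2}$. To our knowledge, it has remained open whether training from small initialization is fast for a general convex loss, or even for least squares with an arbitrary design.

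**Contributions.** We settle this question for full-width factorizations.

1. For every smooth convex loss on $n\times m$ matrices and width at least $n+m$, we prove that gradient descent needs only $\operatorname{polylog}(1/\alpha)$ steps. The dependence on the other parameters is explicit and polynomial (Theorem 1). For least squares with any design, the dependence on the accuracy is $\tilde O(\varepsilon^{-1/2})$ (Theorem 2).

2. For gradient flow, we prove dimension-free bounds under a condition on the initialization that is also necessary. It can be met at width $\min(n,m)$ (Theorem 3).

3. For coercive analytic losses, we obtain the optimal order $\ln(1/\alpha)$ with a constant step size (Theorem 4 and Proposition 5).

### 1.1 Related Work

Two lines of work are closest to ours. One allows small initialization but restricts the loss. The other allows general losses but pays polynomially for small initialization.

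**Structured losses.** Saxe et al. (2014) and Gidel et al. (2019) analyze linear networks whose data matrices are jointly diagonalizable, or nearly so. Ye and Du (2021) and Jiang et al. (2023) treat fully observed matrices. Stöger and Soltanolkotabi (2021), Soltanolkotabi et al. (2023) and Xiong et al. (2024) assume the restricted isometry property (RIP). Ma and Fattahi (2024) study symmetric completion with random sampling and incoherence. Several of these works allow narrow factors and prove recovery of a planted matrix. Our results require wide factors and concern the training loss.

**General losses.** Li et al. (2021) and Bah et al. (2022) prove saddle avoidance from almost every initialization, without a time bound. Min et al. (2021, 2023) and Xu et al. (2025) obtain linear rates from the imbalance $U^\top U-V^\top V$, which gradient flow conserves (Du et al., 2018). Zhang and Peyré (2026) obtain linear rates, for the flow and for small steps, in terms of a gap associated with the initial covariance. For small initialization, all of these rates are of order at most $\alpha^2$.

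**Techniques.** We bound accumulated gradients by comparing the exponential growth of multiplicative processes with a polynomial bound on their total size. This comparison comes from coin betting (Orabona and Pál, 2016). Liu et al. (2026) use it for one wealth process, and Bharti et al. (2026) for a sum of signed wealth processes. We need a version for products of noncommuting matrices. Freezing a slowly varying linear system is classical (Coppel, 1978), and charging saddle escapes to the decrease of the loss is standard for perturbed gradient descent (Jin et al., 2017). Theorem 4 also uses the finite-length argument of Łojasiewicz (1963), in the uniform form developed by Kurdyka (1998) and Josz (2023).

## 2 Problem Setting

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Let $n\le m$ and $N=n+m$. Throughout, $f:\mathbb R^{n\times m}\to\mathbb R$ is convex, has finite infimum $f^*$, and is $L$-smooth in the sense that
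$$\|\nabla f(X)-\nabla f(Y)\|\le L\|X-Y\|_*\quad\text{for all }X,Y.$$
Ordinary $L$-smoothness in the Frobenius norm implies this condition.

The class includes matrix sensing with any measurements, matrix completion with any observation pattern, and two-layer linear networks with squared or cross-entropy loss on any data. It also includes quadratic networks $x\mapsto\frac12(\|A^\top x\|^2-\|B^\top x\|^2)$, through the orthogonal substitution $U=(A+B)/\sqrt2$, $V=(A-B)/\sqrt2$.

**Dynamics.** Let $U_t\in\mathbb R^{n\times r}$, $V_t\in\mathbb R^{m\times r}$, $X_t=U_tV_t^\top$ and $G_t=\nabla f(X_t)$. Gradient descent on $f(UV^\top)$ with step size $\eta$ is
$$W_{t+1}=(I+\eta H_t)W_t,\qquad W_t=\begin{pmatrix}U_t\\V_t\end{pmatrix},\qquad H_t=-\begin{pmatrix}0&G_t\\G_t^\top&0\end{pmatrix}.\tag{GD}$$
Gradient flow is $\dot W=HW$. We call $\tau=\eta T$ the *training time* of $T$ steps. We fix a number $\Delta>0$ with $f(X_0)-f^*\le\Delta$.

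**Initialization.** Our theorems are deterministic. They measure the nondegeneracy of $W_0$ by
$$\sigma=\sqrt{\lambda_{\min}(W_0W_0^\top)},\qquad \omega=\min_{\|p\|=\|q\|=1}\frac{\|U_0^\top p+V_0^\top q\|}{\sqrt2}\ \ge\ \sigma .$$
If $r\ge N$ and $W_0$ has independent $\mathcal N(0,\alpha^2)$ entries, then $\sigma\ge\alpha/\operatorname{poly}(N)$ with high probability (Edelman, 1988). If $V_0=0$, then $\omega=\sigma_n(U_0)/\sqrt2$, which can be positive as soon as $r\ge n$.

**Gradient domination.** Some results also assume the Polyak–Łojasiewicz condition
$$\|\nabla f(X)\|^2\ge2\mu\,(f(X)-f^*)\quad\text{for all }X,\tag{PL}$$
where $0<\mu\le L$. We then write $\kappa=L/\mu$. Every nonconstant least-squares loss $\frac12\|\mathcal A(X)-y\|^2$ satisfies (PL) with $\mu=\lambda/n$, where $\lambda$ is the smallest nonzero eigenvalue of $\mathcal A^*\mathcal A$.

## 3 The Commuting Case via Multiplicative Updates

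We first review diagonal models $x=u\odot v$, for which gradient flow is a mirror flow (Amid and Warmuth, 2020; Woodworth et al., 2020). Let $g=\nabla f(x)$ and $S(t)=\int_0^t g$. Then
$$u_i(t)\pm v_i(t)=(u_i(0)\pm v_i(0))\,e^{\mp S_i(t)}.$$
Whatever the sign of $S_i$, one of these two processes grows like $e^{|S_i|}$. Their total squared size grows at most linearly, since convexity gives
$$\tfrac{d}{dt}\left(\|u\|^2+\|v\|^2\right)=-4\langle g,x\rangle\le4(f(0)-f^*).$$
If all the processes start at size about $\alpha$, it follows that $\|S(t)\|_\infty=O(\ln(t/\alpha))$. For every comparator $y$,
$$\int_0^t(f(x)-f(y))\le\int_0^t\langle g,x-y\rangle\le\tfrac14\left(\|u(0)\|^2+\|v(0)\|^2\right)+\|y\|_1\|S(t)\|_\infty .$$
The initialization therefore costs only a logarithm.

For matrices, the solution of $\dot W=HW$ is not determined by $\int H$, and the mirror-flow description fails in general (Li et al., 2022). Bounded factors no longer give an immediate bound on the accumulated gradient.

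## 4 Convergence for General Convex Losses

Our analysis rests on three facts.

1. The update nearly preserves volume, because the spectrum of $H_t$ is symmetric. Since the factors are polynomially bounded, no direction is ever amplified by more than $e^\Lambda$, where $\Lambda$ is logarithmic in $1/\alpha$.

2. A gradient of norm $\gamma$ amplifies some direction at rate about $\gamma$, for as long as the gradient changes little. It must therefore change substantially within time $O(\Lambda/\gamma)$.

3. Convexity lets us charge this change to a decrease of the loss.

The charge in the third step does not depend on the size of the factors. This matters because the factors can diverge, even in matrix completion (Razin and Cohen, 2020). Proofs are in Appendix A.

### 4.1 Gradient Descent

For $\sigma>0$, define
$$\Lambda_\eta=N\ln\frac{e}{\sigma\sqrt{\eta L}} .$$

**Theorem 1 (Convex losses).** *Let $\sigma>0$, $T\ge1$ and*
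$$\eta\le\min\left\{\frac1{16L\|W_0\|_F^2},\ \frac1{\sqrt{32L\Delta T}}\right\}.$$
*Set $\tau=\eta T$. For every $R>0$ and every $Y$ with $\|Y\|_*\le R$,*
$$f(X_T)-f(Y)\le\frac{\|W_0\|_F^2+2\eta\Delta+16R\Lambda_\eta}{4\tau}+64\Lambda_\eta\sqrt{\frac{LR^3}{\tau}} .$$

With the largest permitted step, a small excess loss $\varepsilon$ is reached after $O(L^3R^6\Delta\Lambda_\eta^4/\varepsilon^4)$ steps. The loss need not have a minimizer. Under (PL), the dependence on $\varepsilon$ is much better.

**Theorem 2 (Least squares and PL losses).** *Let $\sigma>0$. Suppose that $f$ satisfies (PL) and has a minimizer of nuclear norm at most $R$. For $\varepsilon\in(0,\Delta)$, set $\Gamma=512\,\kappa\Lambda_\eta^2\ln(e\Delta/\varepsilon)$. If*
$$\eta\left(L\|W_0\|_F^2+\big(LR+\sqrt{L\Delta}\big)\Gamma\right)\le\frac1{32},$$
*then $f(X_T)-f^*\le\varepsilon$ for some $T\le1+\Gamma/(\eta\sqrt{2\mu\varepsilon})$.*

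The step size enters $\Gamma$ only through a logarithm. For small initialization, the resulting number of steps is
$$\tilde O\left(\frac{\kappa^2N^4\,(LR+\sqrt{L\Delta})}{\sqrt{\mu\varepsilon}}\right).$$
In both theorems, with the other parameters fixed, a step size of order $\ln^{-2}(1/\alpha)$ and $O(\ln^4(1/\alpha))$ steps suffice. In particular, the number of steps remains polynomial when $\alpha$ is exponentially small.

### 4.2 Gradient Flow

In continuous time, an exact symmetry removes the factor $N$ and replaces $\sigma$ by $\omega$.

**Theorem 3 (Gradient flow).** *Suppose that $\omega>0$. For $\tau>0$, let*
$$\bar\Lambda_\tau=1+2\ln\frac{\|W_0\|_F+\sqrt{\Delta\tau}}{\omega}.$$
*For every $R>0$ and every $Y$ with $\|Y\|_*\le R$, gradient flow satisfies*
$$f(X(\tau))-f(Y)\le\frac{\|W_0\|_F^2+16R\bar\Lambda_\tau}{4\tau}+64\bar\Lambda_\tau\sqrt{\frac{LR^3}{\tau}} .$$
*If (PL) holds and $\delta=f(X(\tau))-f^*$ is positive, then $\tau\sqrt{2\mu\delta}\le512\,\kappa\bar\Lambda_\tau^2\ln(e\Delta/\delta)$.*

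*Conversely, if $\omega=0$, there is a least-squares loss for which $f(X(\tau))-f^*\ge1/2$ at all times.*

Thus an initialization that succeeds on all convex losses does so in time polylogarithmic in $1/\omega$.

### 4.3 The Optimal Order

For a fixed coercive analytic loss, one logarithm suffices. The constants in this result are not explicit.

**Theorem 4 (Analytic losses).** *Suppose that $f$ is also real analytic and has bounded sublevel sets. There are $\eta_0,C>0$, depending only on $f$ and $r$, such that for all $\eta\le\eta_0$, all $W_0$ with $\|W_0\|_F\le1$ and $\sigma>0$, and all $T\ge1$,*
$$f(X_T)-f^*\le C\sqrt{\frac{\ln(e/\sigma)}{\eta T}} .$$
*If, in addition, $f$ is strongly convex and its minimizer has rank $n$, then for $\varepsilon\in(0,1)$ we have $f(X_T)-f^*\le\varepsilon$ whenever $\eta T\ge C(\ln(e/\sigma)+\ln(1/\varepsilon))$.*

The matching lower bounds are elementary.

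**Proposition 5 (Lower bounds).** *The following hold for gradient flow, and for gradient descent with any step size.*

*(a) If $f(0)>f^*+\varepsilon$, then reaching $f^*+\varepsilon$ takes training time $\Omega(\ln(1/\|W_0\|_F))$ as $W_0\to0$.*

*(b) For every $\varepsilon>0$, there is a least-squares loss with $L=\mu=1$ on which reaching $f^*+\varepsilon$ takes training time at least $\frac1{12\sqrt\varepsilon}\ln\frac{4\sqrt\varepsilon}{\|W_0\|_F^2}$.*

Table 1 compares these results with earlier bounds.

*Table 1: Training time for a fixed accuracy as $\alpha\to0$.*

| Result | Loss | Training time |
|---|---|---|
| Ye and Du (2021) | fully observed squared loss | $O(\ln(1/\alpha))$ |
| Soltanolkotabi et al. (2023) | least squares with RIP | $O(\ln(1/\alpha))$ |
| Min et al. (2021, 2023); Xu et al. (2025); Zhang and Peyré (2026) | strongly convex or PL | $O(\alpha^{-2})$ |
| Theorems 1 and 3 | any smooth convex loss | $O(\ln^2(1/\alpha))$ |
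| Theorem 4 and Proposition 5 | also coercive and analytic | $\Theta(\ln(1/\alpha))$ |

**Fixed $\varepsilon$, varying $\alpha$.** Our bounds improve exponentially on the dependence on $\alpha$ known for general losses. Theorems 1 and 3 also dispense with (PL).

**Fixed $\alpha$, varying $\varepsilon$.** Under (PL), the imbalance bounds give time $O(\alpha^{-2}\ln(1/\varepsilon))$. They become better than ours once $\varepsilon$ is below roughly $\alpha^4$. By Proposition 5(b), a bound on the training time that is polylogarithmic in $1/\alpha$ cannot improve on the exponent in $\varepsilon^{-1/2}$.

### 4.4 Alternative Approaches

One might try to sharpen the linear rates. This cannot remove their dependence on $\alpha$. At time zero, the gap $\delta=f(X)-f^*$ satisfies $-\dot\delta=\|HW_0\|_F^2\le2L\|W_0\|_F^2\,\delta$. Any bound of the form $\delta(\tau)\le e^{-c\tau}\delta(0)$ therefore has $c=O(\alpha^2)$.

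One might also apply a saddle-escape argument at each plateau. Such an argument needs a lower bound on the component of the iterate along an unstable direction. Random initialization supplies this at the first saddle, and perturbed methods add fresh noise at the later ones. In our analysis, the bound on amplification plays this role along the whole trajectory.

## 5 Conclusion

Wide asymmetric factorizations minimize every smooth convex loss in time polylogarithmic in the initialization scale, without noise or regularization. Three questions remain. We do not know whether the squared logarithm is necessary when the other constants must be polynomial. We also do not know whether the rate $\tau^{-1/2}$ for general convex losses can be improved to the rate $\tau^{-1}$ of the commuting case. Finally, the arguments do not cover widths below $\min(n,m)$ or symmetric factorizations $UU^\top$.

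## A Proofs

We use the notation
$$f_t=f(X_t),\quad \delta_t=f_t-f^*,\quad d_t=f_t-f_{t+1},\quad Z_t=H_tW_t,$$
$$\gamma_t=\|G_t\|,\quad v_t=\|G_{t+1}-G_t\|,\quad Q_T=\eta^2\sum_{t<T}\gamma_t^2 .$$
The eigenvalues of $H_t$ are $\pm\sigma_i(G_t)$ for $i\le n$, together with zeros. Hence $\lambda_{\max}(H_t)=\|H_t\|=\gamma_t$, and likewise $\|H_{t+1}-H_t\|=v_t$. With $J=\operatorname{diag}(I_n,-I_m)$, we have $H_tJ+JH_t=0$.

A run of (GD) is *stable up to $T$* if
$$\eta^2L\Delta\le\tfrac1{32}\qquad\text{and}\qquad\eta L\|W_t\|_F^2\le\tfrac14\quad\text{for all }t<T.$$
Let $\Phi_{t,s}=(I+\eta H_{t-1})\cdots(I+\eta H_s)$. A number $\Lambda\ge1$ is an *amplification bound up to $T$* if $\|\Phi_{t,s}\|\le e^\Lambda$ for all $0\le s\le t\le T$. The lemmas invoked below are proved in Appendix B.

### A.1 Rates from an Amplification Bound

**Proposition A.1.** *Let the run be stable up to $T\ge1$, with amplification bound $\Lambda$, and let $\tau=\eta T$.*

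*(i) If $R>0$ and $\|Y\|_*\le R$, then*
$$\tau\,(f_T-f(Y))\le\tfrac14\|W_0\|_F^2+\tfrac12\eta\Delta+4R\Lambda+64\Lambda\sqrt{LR^3\tau}.$$

*(ii) If (PL) holds and $\delta_T>0$, then*
$$\tau\sqrt{2\mu\delta_T}\le\eta\sum_{t<T}\gamma_t\le512\,\kappa\Lambda^2\ln(e\Delta/\delta_T).$$

*Proof.* For (i), apply Lemma B.5 with $\theta_t=32\Lambda\sqrt{LR/(\eta(t+1))}$. We have $\eta\sum_{t<T}\theta_t\le64\Lambda\sqrt{LR\tau}$. Summation by parts gives
$$1024L\Lambda^2\sum_{t<T}\frac{d_t}{\theta_t^2}=\frac\eta R\sum_{t<T}(t+1)d_t=\frac\eta R\sum_{t<T}(f_t-f_T).$$
Since $\gamma_t\le\theta_t+\gamma_t\mathbf 1\{\gamma_t\ge\theta_t\}$, we obtain
$$R\eta\sum_{t<T}\gamma_t\le64\Lambda\sqrt{LR^3\tau}+4R\Lambda+\eta\sum_{t<T}(f_t-f_T).$$
Substitute this into Lemma B.1(c), move the last sum to the left side, and drop $\frac14\|W_T\|_F^2$. This proves (i).

For (ii), take $\theta_t=\sqrt{2\mu\delta_t}$. This sequence is nonincreasing by Lemma B.1(b), and $\gamma_t\ge\theta_t$ by (PL). The first inequality follows. Moreover,
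$$\sum_{t<T}\frac{d_t}{\theta_t^2}=\frac1{2\mu}\sum_{t<T}\left(1-\frac{\delta_{t+1}}{\delta_t}\right)\le\frac1{2\mu}\ln\frac\Delta{\delta_T}.$$
Lemma B.5 gives $\eta\sum_{t<T}\gamma_t\le4\Lambda+512\kappa\Lambda^2\ln(\Delta/\delta_T)$. The second inequality follows because $\kappa,\Lambda\ge1$. ∎

### A.2 Proof of Theorem 1

We first check stability. The step-size condition gives $\eta^2L\Delta\le1/32$. Suppose the run is stable up to some $t<T$. By Cauchy–Schwarz and Lemma B.1(b),
$$\|W_t-W_0\|_F^2\le t\eta^2\sum_{s<t}\|Z_s\|_F^2\le2\eta T\Delta .$$
Therefore $\sqrt{\eta L}\,\|W_t\|_F\le\frac14+\sqrt{2\eta^2L\Delta T}\le\frac12$, and the run is stable up to $t+1$. By induction it is stable up to $T$.

Lemma B.1(a) now gives $Q_T\le2\eta^2L\Delta T\le1$ and $\|W_t\|_F\le(\eta L)^{-1/2}$ for $t\le T$. We also have $\Lambda_\eta\ge1$, since $\sigma\le\|W_0\|_F$. By Lemma B.3, $\Lambda_\eta$ is an amplification bound. Proposition A.1(i) completes the proof. ∎

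### A.3 Proof of Theorem 2

The step-size condition gives $\sigma\sqrt{\eta L}\le1$, so $\Lambda_\eta\ge1$ and $\Gamma\ge1$. It then also gives $\eta^2L\Delta\le1/1024$.

Call $T\ge1$ *good* if the run is stable up to $T$ and $Q_T\le1$. The time $T=1$ is good. Suppose that $T$ is good and $\delta_T>\varepsilon$. As in the previous proof, $\Lambda_\eta$ is an amplification bound up to $T$. Proposition A.1(ii) yields
$$\eta T\sqrt{2\mu\varepsilon}\le\eta\sum_{t<T}\gamma_t\le\Gamma.\tag{1}$$
Applying Lemma B.1(c) with $Y$ a minimizer, we obtain
$$\eta L\|W_T\|_F^2\le\eta L\|W_0\|_F^2+4\eta LR\Gamma+2\eta^2L\Delta\le\tfrac4{32}+\tfrac2{1024}<\tfrac14 .$$
By Lemma B.1(a), $Q_{T+1}\le\eta\sqrt{2L\Delta}\,\Gamma+\frac1{16}\le1$. Thus $T+1$ is good.

It follows that (1) holds at every time before the gap first falls to $\varepsilon$ or below. This gives the stated bound on $T$. ∎

### A.4 Proof of Theorem 3

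The vector field is locally Lipschitz and $\frac{d}{dt}f(X)=-\|\dot W\|_F^2$. Hence $\|W(t)-W_0\|_F\le\sqrt{\Delta t}$, and the flow exists for all time. On $[0,\tau]$ we have $\|W(t)\|_F\le M:=\|W_0\|_F+\sqrt{\Delta\tau}$.

**Amplification.** Let $\dot\Phi=H\Phi$ and $\Phi(0)=I$, so that $W(t)=\Phi(t)W_0$. Since $HJ+JH=0$, we have $\Phi^\top J\Phi=J$. Thus $\Phi^{-1}=J\Phi^\top J$, which implies $\|\Phi^{-1}\|=\|\Phi\|$ and $\Phi J\Phi^\top=J$.

We claim that $\|\Phi(t)\|\le M/\omega$ on $[0,\tau]$. Since $M\ge\omega$, we may assume $\|\Phi\|>1$. Let $z$ be a top unit right singular vector of $\Phi$. The identity $(\Phi^\top\Phi)J(\Phi^\top\Phi)=J$ gives $\|\Phi\|^4z^\top Jz=z^\top Jz$, so $z^\top Jz=0$. This means $z=(p,q)/\sqrt2$ for unit vectors $p,q$. If $y$ is the corresponding left singular vector, then
$$M\ge\|W(t)^\top y\|=\|\Phi\|\,\|W_0^\top z\|\ge\|\Phi\|\,\omega .$$
This proves the claim. Consequently, $\|\Phi(t)\Phi(s)^{-1}\|\le(M/\omega)^2=e^{\bar\Lambda_\tau-1}$ for $s,t\in[0,\tau]$.

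**Passing to the limit.** Run (GD) with $\eta=\tau/T$. The pair $(W_t,\Phi_{t,0})$ is the Euler scheme for the locally Lipschitz system $(W,\Phi)$, so it converges uniformly on $[0,\tau]$ as $T\to\infty$. The inverses $\Phi_{t,0}^{-1}$ also converge uniformly, because $\Phi^{-1}$ is bounded. For large $T$, the run is therefore stable and has amplification bound $\bar\Lambda_\tau$. Both rates follow from Proposition A.1 on letting $T\to\infty$.

**Necessity.** If $\omega=0$, choose unit vectors $p,q$ with $U_0^\top p+V_0^\top q=0$, and let $f(X)=\frac12(p^\top Xq-1)^2$. The vectors $a=U^\top p$ and $b=V^\top q$ satisfy $\frac d{dt}(a+b)=(1-a^\top b)(a+b)$. Thus $b=-a$ at all times. It follows that $p^\top Xq=-\|a\|^2\le0$ and $f(X)\ge1/2$, whereas $f^*=0$. ∎

### A.5 Proof of Theorem 4

Choose one $\Delta$ that is valid for all $\|W_0\|_F\le1$. All constants below depend only on $f$ and $r$, and we take $\eta_0\le1$ sufficiently small.

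**Bounded iterates.** Let $D_t=W_t^\top JW_t=U_t^\top U_t-V_t^\top V_t$. Then $D_{t+1}-D_t=\eta^2Z_t^\top JZ_t$. If the run is stable up to $t$, Lemma B.1(b) gives $\|D_t\|_F\le1+2\Delta$ and places $X_t$ in the bounded set $\{f\le f^*+\Delta\}$. Since
$$\|W_t\|_F^4\le N\|W_t^\top W_t\|_F^2=N\left(\|D_t\|_F^2+4\|X_t\|_F^2\right),$$
we get $\|W_t\|_F\le M$ for a constant $M\ge1$. For small $\eta_0$, induction shows that the run is stable, and $\|W_t\|_F\le M$, at all times.

**Bounded variation.** Let $\ell(W)=f(UV^\top)$ and $K=\{\|W\|_F\le M\}$. Łojasiewicz's gradient inequality states that, for real analytic $\ell$, each point $W^\circ$ has a neighborhood on which
$$\|\nabla\ell(W)\|_F\ge c\,|\ell(W)-\ell(W^\circ)|^a$$
for some $c>0$ and $a\in(0,1)$. A finite cover of $K$ gives $\|\nabla\ell\|_F\ge\varphi(\ell)$ on $K$, where $\varphi(u)=\min_jc_j|u-\ell_j|^{a_j}$. The function $1/\varphi$ is locally integrable.

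Take $\eta_0$ below the inverse Lipschitz constant of $\nabla\ell$ on $K$. Then $\|\nabla\ell\|_F\le2\|Z_t\|_F$ on the segment from $W_t$ to $W_{t+1}$. On this segment $\ell$ takes every value $u\in[f_{t+1},f_t]$, so $\varphi(u)\le2\|Z_t\|_F$ for all such $u$. If $Z_t\ne0$, Lemma B.1(b) gives
$$\eta\|Z_t\|_F\le\frac{2d_t}{\|Z_t\|_F}\le4\int_{f_{t+1}}^{f_t}\frac{du}{\varphi(u)} .$$
By smoothness and (5)–(6) below, $v_t\le LM\eta\|Z_t\|_F$. Therefore
$$\sum_{t\ge0}v_t\le C_1:=4LM\int_{f^*}^{f^*+\Delta}\frac{du}{\varphi(u)}.$$

**Counting windows.** Fix $T$. By Lemma B.3, $\Lambda=N(Q_T+\ln(eM/\sigma))$ is an amplification bound up to $T$. Partition $[0,T)$ into consecutive windows, as defined before Lemma B.4. If a window would start at a zero gradient, stop, since all later gradients are also zero.

By Lemma B.4(a), a window starting at $s$ contributes at most $6\Lambda\gamma_s$ to $\eta\sum_t\gamma_t^2$. Every window except possibly the last is complete, so its $\gamma_s$ is at most twice the sum of $v_t$ over that window. Hence
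$$\eta\sum_{t<T}\gamma_t^2\le6\Lambda\left(2C_1+\sqrt{2L\Delta}\right)=:C_2\Lambda .$$
In particular, $Q_T\le\eta C_2\Lambda$. If $\eta_0\le1/(2NC_2)$, the definition of $\Lambda$ then gives $\Lambda\le2N\ln(eM/\sigma)$.

Let $X^*$ be a minimizer. Convexity and boundedness give $\delta_t\le\gamma_t\|X_t-X^*\|_*\le C_3\gamma_t$. Since $\delta_t$ is nonincreasing,
$$\eta T\delta_T^2\le2NC_2C_3^2\ln(eM/\sigma).$$
This proves the first claim, because $\ln(eM/\sigma)\le(1+\ln M)\ln(e/\sigma)$.

**The linear phase.** Under the additional assumptions, strong convexity gives a constant $\varepsilon_0>0$ such that $\delta_t\le\varepsilon_0$ implies $\sigma_n(X_t)\ge\sigma_n(X^*)/2$. By the first claim, this holds at all training times beyond $O(\ln(e/\sigma))$. At such times, $\sigma_n(U_t)\ge\sigma_n(X_t)/\|V_t\|\ge\sigma_n(X^*)/(2M)$, and strong convexity gives
$$\|Z_t\|_F^2\ge\|U_t^\top G_t\|_F^2\ge\sigma_n(U_t)^2\|G_t\|_F^2\ge c\,\delta_t$$
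for a constant $c>0$. Lemma B.1(b) yields $\delta_{t+1}\le(1-c\eta/2)\delta_t$, and the second claim follows. ∎

### A.6 Proof of Proposition 5

Suppose that $f(UV^\top)>f^*+\varepsilon$ and $\|\nabla f(UV^\top)\|\le g$ whenever $\|W\|_F^2\le a$. Up to and including its first exit from this ball, the trajectory satisfies $\|W\|_F^2\le e^{2g\tau}\|W_0\|_F^2$ at training time $\tau$. Reaching $f^*+\varepsilon$ therefore takes time at least $\ln(a/\|W_0\|_F^2)/(2g)$.

For (a), suitable $a$ and $g$ exist by continuity. For (b), take $a=4\sqrt\varepsilon$ and $f(X)=\frac12(X_{11}-a)^2$. On the ball, $|X_{11}|\le a/2$. Thus $f\ge2\varepsilon$ there, and we may take $g=3a/2$. ∎

## B Useful Lemmas and Inequalities

For a convex function that is $L$-smooth with respect to a norm, the descent inequality and cocoercivity hold in that norm and its dual (Beck, 2017, Theorem 5.8). Here they read
$$f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac L2\|Y-X\|_*^2,\tag{2}$$
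$$\|\nabla f(X)-\nabla f(Y)\|^2\le L\,\langle\nabla f(X)-\nabla f(Y),X-Y\rangle.\tag{3}$$
Minimizing (2) over $Y$ gives
$$\|\nabla f(X)\|^2\le2L(f(X)-f^*).\tag{4}$$

For stacked matrices $W=(U;V)$ and $W'=(U';V')$, define $\mathcal B(W,W')=UV'^\top+U'V^\top$. If $H$ is formed from any matrix $G$ as in (GD), then
$$\langle G,\mathcal B(W,W')\rangle=-\langle HW,W'\rangle,\qquad\|\mathcal B(W,W')\|_*\le\|W\|_F\|W'\|_F.\tag{5}$$
The identity follows by expansion. The inequality follows from $\|AB^\top\|_*\le\|A\|_F\|B\|_F$ and Cauchy–Schwarz. Finally, since $X_t=\frac12\mathcal B(W_t,W_t)$,
$$X_{t+1}-X_t=\eta\,\mathcal B(\bar W_t,Z_t),\qquad\bar W_t:=\tfrac12(W_t+W_{t+1})=W_t+\tfrac\eta2Z_t.\tag{6}$$

Throughout this appendix, the run is stable up to $T\ge1$.

### B.1 Descent and the Size of the Factors

**Lemma B.1.** *The following hold.*

*(a) For $t\le T$, we have $\gamma_t\le\sqrt{2L\Delta}\le1/(4\eta)$ and $\eta L\|W_t\|_F^2\le1/2$.*

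*(b) For $t<T$, we have $\eta\|Z_t\|_F^2\le2d_t$ and $v_t^2\le Ld_t$.*

*(c) If $\|Y\|_*\le R$, then*
$$\tfrac14\|W_T\|_F^2+\eta\sum_{t<T}(f_t-f(Y))\le\tfrac14\|W_0\|_F^2+\tfrac12\eta\Delta+R\eta\sum_{t<T}\gamma_t .$$

*Proof.* Suppose that $t<T$ and $f_t\le f_0$. By (4), $\gamma_t\le\sqrt{2L\Delta}\le1/(4\eta)$. Hence $\|W_{t+1}\|_F\le\frac54\|W_t\|_F$, so both $\eta L\|W_{t+1}\|_F^2$ and $\eta L\|\bar W_t\|_F^2$ are at most $1/2$. By (2), (5) and (6),
$$
\begin{aligned}
f_{t+1}-f_t&\le-\eta\|Z_t\|_F^2-\frac{\eta^2}2\langle H_tZ_t,Z_t\rangle+\frac{L\eta^2}2\|\bar W_t\|_F^2\|Z_t\|_F^2\\
&\le-\left(1-\tfrac18-\tfrac14\right)\eta\|Z_t\|_F^2 .
\end{aligned}
$$
Induction proves (a) and the first part of (b). For the second part,
$$v_t^2\le L^2\eta^2\|\bar W_t\|_F^2\|Z_t\|_F^2\le\tfrac12L\eta\|Z_t\|_F^2\le Ld_t .$$

For (c), identity (5) gives
$$\|W_{t+1}\|_F^2=\|W_t\|_F^2-4\eta\langle G_t,X_t\rangle+\eta^2\|Z_t\|_F^2 .$$
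By convexity, $\langle G_t,X_t\rangle\ge f_t-f(Y)+\langle G_t,Y\rangle\ge f_t-f(Y)-R\gamma_t$. Sum over $t<T$ and use $\eta^2\sum_{t<T}\|Z_t\|_F^2\le2\eta\Delta$. ∎

### B.2 Upper Bound on the Gradient Variation

**Lemma B.2.** *For $t<T$, with $h_t=\max(\gamma_t,\gamma_{t+1})$,*
$$\frac{v_t^2}{\eta L}\le\|Z_t\|_F^2-\|Z_{t+1}\|_F^2+5h_td_t .$$

*Proof.* Let $E=(H_{t+1}-H_t)\bar W_t$ and $\bar H=\frac12(H_t+H_{t+1})$. Then
$$Z_{t+1}=Z_t+E+\eta\bar HZ_t .$$
By (3), (5) and (6),
$$\frac{v_t^2}L\le\langle G_{t+1}-G_t,X_{t+1}-X_t\rangle=-\eta\langle E,Z_t\rangle .$$
By Lemma B.1(a), $\|E\|_F^2\le v_t^2\|\bar W_t\|_F^2\le v_t^2/(2\eta L)$ and $\eta\|\bar H\|\le\eta h_t\le1/4$. Therefore
$$
\begin{aligned}
\|Z_{t+1}\|_F^2-\|Z_t\|_F^2&\le2\langle E,Z_t\rangle+2\eta h_t\|Z_t\|_F^2+2\|E\|_F^2+2\eta^2h_t^2\|Z_t\|_F^2\\
&\le-\frac{v_t^2}{\eta L}+\tfrac52\eta h_t\|Z_t\|_F^2 .
\end{aligned}
$$
The claim follows from $\eta\|Z_t\|_F^2\le2d_t$. ∎

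### B.3 Upper Bound on the Amplification

**Lemma B.3.** *If $\sigma>0$ and $\|W_t\|_F\le M$ for all $t\le T$, then*
$$\ln\|\Phi_{t,s}\|\le N\left(Q_T+\ln(M/\sigma)\right)\qquad\text{for }0\le s\le t\le T.$$

*Proof.* We have $1-x\ge e^{-2x}$ on $[0,1/16]$ and $2n\le N$. Thus, for $u<T$,
$$\det(I+\eta H_u)=\prod_{i\le n}\left(1-\eta^2\sigma_i(G_u)^2\right)\ge e^{-N\eta^2\gamma_u^2}.$$
Since $W_s=\Phi_{s,0}W_0$,
$$\prod_{i\le N}\sigma_i(W_s)=\det(\Phi_{s,0})\sqrt{\det(W_0W_0^\top)}\ge e^{-NQ_T}\sigma^N .$$
Every factor on the left is at most $M$, so $\sigma_N(W_s)\ge e^{-NQ_T}\sigma^N/M^{N-1}$. In particular, $W_s$ has full row rank. From $\Phi_{t,s}W_s=W_t$ we conclude that
$$\|\Phi_{t,s}\|\le\frac{\|W_t\|}{\sigma_N(W_s)}\le\left(\frac{e^{Q_T}M}\sigma\right)^N .\qquad∎$$

### B.4 The Length and Cost of a Plateau

From now on, let $\Lambda$ be an amplification bound up to $T$. Fix $s<T$ with $\gamma_s>0$. Let $s'$ be the smallest integer in $(s,T]$ such that $\sum_{t=s}^{s'-1}v_t>\gamma_s/2$, and set $s'=T$ if there is none. We call the integer interval $[s,s')$ the *window* of $s$. It is *complete* if $\sum_{t=s}^{s'-1}v_t>\gamma_s/2$. We call $s$ *slow* if
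$$\|Z_s\|_F^2\le\frac{\gamma_s^3}{24L\Lambda}.$$

**Lemma B.4.** *The following hold for the window $[s,s')$.*

*(a) We have $\gamma_t\le\frac32\gamma_s$ on the window. Moreover, $\eta\gamma_s(s'-s)\le3\Lambda$ and $\eta\sum_{t=s}^{s'-1}\gamma_t\le4\Lambda$.*

*(b) If $s$ is slow and its window is complete, then $f_s-f_{s'}\ge\gamma_s^2/(240L\Lambda)$.*

*Proof.* (a) For $t\in[s,s')$, we have $\sum_{u=s}^{t-1}v_u\le\gamma_s/2$. This gives $\gamma_t\le\frac32\gamma_s$.

Let $w_s$ be a top unit eigenvector of $H_s$. Set $w_t=\Phi_{t,s}w_s$, which is nonzero, and $\rho_t=w_t^\top H_tw_t/\|w_t\|^2$. Let $\lambda$ be a random eigenvalue of $H_t$, with probabilities proportional to the squared coordinates of $w_t$ in an orthonormal eigenbasis. The function $(1+\eta\lambda)^2$ is increasing on the spectrum, so its covariance with $\lambda$ is nonnegative. Hence
$$\frac{w_{t+1}^\top H_tw_{t+1}}{\|w_{t+1}\|^2}=\frac{\mathbb E[\lambda(1+\eta\lambda)^2]}{\mathbb E[(1+\eta\lambda)^2]}\ge\mathbb E[\lambda]=\rho_t .$$
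It follows that $\rho_{t+1}\ge\rho_t-v_t$. Since $\rho_s=\gamma_s$, we have $\rho_t\ge\gamma_s/2$ throughout the window.

By Cauchy–Schwarz, $\|w_{t+1}\|\ge\langle w_{t+1},w_t\rangle/\|w_t\|=(1+\eta\rho_t)\|w_t\|$. Using $\ln(1+x)\ge8x/9$ on $[0,1/8]$,
$$\Lambda\ge\ln\|w_{s'}\|\ge(s'-s)\ln(1+\eta\gamma_s/2)\ge\tfrac49\,\eta\gamma_s(s'-s).$$
Thus $\eta\gamma_s(s'-s)\le9\Lambda/4$ and $\eta\sum_{t=s}^{s'-1}\gamma_t\le27\Lambda/8$.

(b) We distinguish two cases.

**Case 1:** $v_{s'-1}>\gamma_s/2$. Lemma B.1(b) gives $f_s-f_{s'}\ge d_{s'-1}\ge\gamma_s^2/(4L)$, which suffices.

**Case 2:** $v_{s'-1}\le\gamma_s/2$. Then $\gamma_{s'}\le2\gamma_s$, so $h_t\le2\gamma_s$ throughout the window. By completeness, Cauchy–Schwarz, part (a) and Lemma B.2,
$$\frac{\gamma_s^2}4\le(s'-s)\sum_{t=s}^{s'-1}v_t^2\le\frac{3L\Lambda}{\gamma_s}\left(\|Z_s\|_F^2+10\gamma_s(f_s-f_{s'})\right).$$
Since $s$ is slow, the right side is at most $\gamma_s^2/8+30L\Lambda(f_s-f_{s'})$. Rearranging proves the claim. ∎

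### B.5 Upper Bound on the Accumulated Gradient Norm

**Lemma B.5.** *For every positive nonincreasing sequence $(\theta_t)_{t<T}$,*
$$\eta\sum_{t<T}\gamma_t\,\mathbf 1\{\gamma_t\ge\theta_t\}\le4\Lambda+1024\,L\Lambda^2\sum_{t<T}\frac{d_t}{\theta_t^2}.$$

*Proof.* If $\gamma_t\ge\theta_t$ and $t$ is not slow, then Lemma B.1(b) gives
$$\eta\gamma_t\le\frac{\eta\gamma_t^3}{\theta_t^2}\le\frac{24L\Lambda\,\eta\|Z_t\|_F^2}{\theta_t^2}\le48L\Lambda\,\frac{d_t}{\theta_t^2}.$$

We cover the slow times with $\gamma_t\ge\theta_t$ by repeatedly taking the window of the earliest such time not yet covered. These windows are disjoint, and all but possibly the last are complete. On a complete window $[s,s')$ we have $\theta_t\le\theta_s\le\gamma_s$, so Lemma B.4(b) gives
$$1\le240L\Lambda\sum_{t=s}^{s'-1}\frac{d_t}{\theta_t^2}.$$
The number of windows is therefore at most $1+240L\Lambda\sum_{t<T}d_t/\theta_t^2$. By Lemma B.4(a), each contributes at most $4\Lambda$ to the left side of the claim. Adding the two contributions and using $48\Lambda+960\Lambda^2\le1024\Lambda^2$ completes the proof. ∎
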